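# Bigram Counts Suffice to Learn the Tier of a Tier-based Strictly $k$-Local Language

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jardine and McMullin find the tier of a TSL$_k$ language from the substrings of length up to $k+1$ in a positive sample. We determine how far this window can be narrowed when the learner counts substrings, for every fixed $k\ge2$ and an alphabet of $n\ge2$ symbols. A learner given only the bigram counts of each string in the sample can identify the tier in polynomial time from a sample of size $O(n^k)$, which is optimal even among unrestricted learners. Symbol counts alone also determine the tier. The optimal sample size is then $\Theta(n^2)$ for $k=2$, but $2^{\Theta(n^{k-1})}$ for $k\ge3$. If the learner is not told how many strings share the same counts, the least sufficient window is exactly $\lfloor k/2\rfloor+1$.

## 1 Introduction

This paper asks how much a learner must know about the order of symbols to find the tier of a Tier-based Strictly $k$-Local (TSL$_k$) language. Such a language, introduced in [5] to model long-distance phonotactics, forbids a set $R$ of length-$k$ sequences after all symbols outside a tier $T$ are erased. Given $T$, learning $R$ is routine, so the difficulty lies in the tier.

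Jardine and Heinz [6] gave an efficient learner for $k=2$. The $k$TSLIA of Jardine and McMullin [7] handles every $k$, and Lambert [10] made the method online. The $k$TSLIA tests whether a symbol can be freely inserted and deleted by comparing factors of lengths $k-1$, $k$ and $k+1$. A window this wide looks unavoidable, since a symbol may be on the tier only because it can interrupt one forbidden $k$-factor. Short-range statistics have been used empirically to study tiers [4], but we know of no identification guarantee for TSL$_k$ whose window is independent of $k$.

We show that a learner that counts needs a much narrower window. The table gives the optimal worst-case size of a characteristic sample for the tier, for fixed $k\ge2$ and alphabet size $n$. The *$j$-bag* of a string records how often each factor of length at most $j$ occurs in it.

| The learner receives | Window | Optimal sample size |
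|---|---|---|
| the whole sample | unbounded | $\Theta(n^k)$ |
| one bag per string | $j\ge2$ | $\Theta(n^k)$ |
| one bag per string | $j=1$ | $\Theta(n^2)$ if $k=2$; $2^{\Theta(n^{k-1})}$ if $k\ge3$ |
| the set of distinct bags | $j>k/2$ | $\Theta(n^k)$ |
| the set of distinct bags | $j\le k/2$ | no learner exists |

All upper bounds are attained by learners that run in polynomial time. The third row says that the tier can still be found after every string has been scrambled. These results concern the tier alone. For the whole grammar, and $n\ge3$, the least sufficient bag window is $k$.

§2 fixes notation and the learning paradigm. §3 proves several characterizations of non-tier symbols. §4 assembles them into an algorithm, which §5 analyzes. §6 proves the lower bounds, and §7 concludes.

## 2 Preliminaries

Let $\Sigma$ be an alphabet of size $n\ge2$, let $\lambda$ be the empty string, and let $\rtimes,\ltimes$ be boundary symbols. The integer $k\ge2$ is fixed and known to the learner, and asymptotic constants may depend on it. The size $\|I\|$ of a finite set of strings is the sum of their lengths.

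As in [7], $\mathrm{fac}_k(w)$ is the set of length-$k$ substrings of $\rtimes w\ltimes$, or $\{\rtimes w\ltimes\}$ if that string has length at most $k$. We extend $\mathrm{fac}_k$ to languages by union.

The *vector* $v\in\mathbb N^\Sigma$ of a string lists how often each symbol occurs. We write $|v|$ for the sum of its coordinates, $e_\sigma$ for the vector of $\sigma$, and $N_L(v)$ for the number of strings of $L$ with vector $v$. Vectors are compared coordinatewise.

The *$j$-bag* of $w$ is the multiset of substrings of $\rtimes w\ltimes$ of lengths $1,\dots,j$. A 1-bag amounts to a vector. Equality of $j$-bags is the $j$-abelian equivalence studied in [8], where the next fact also appears.

**Remark 1.** A $j$-bag determines the vector of a string and its first and last $j-1$ symbols. It therefore determines any string of length at most $2j-1$. It determines a string of length $2j$ up to exchanging the two middle symbols.

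### 2.1 Learning Paradigm

We use identification from positive characteristic samples [2, 3, 7], but restrict what the learner sees. A sample is a finite *set* of strings, such as a lexicon.

**Definition 1 (Views).** The *count view* of a sample $I$ with window $j$ is the multiset of the $j$-bags of its strings. The *set view* is the set of these bags.

A view determines the view of the same kind with any smaller window.

**Definition 2 (Tier identification).** A *tier learner* maps a view of a sample, or the sample itself, to a subset of $\Sigma$. A finite $C\subseteq L$ is a *characteristic sample* for $L$ if the learner returns the canonical tier of $L$ (§3.1) on every finite $I$ with $C\subseteq I\subseteq L$. The learner *identifies TSL$_k$ tiers* if every TSL$_k$ language over $\Sigma$ has a characteristic sample. Its *sample size* is the maximum, over these languages, of the least possible $\|C\|$.

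Polynomial time means polynomial in $n+\|I\|$.

## 3 Tier-based Strictly Local Languages

### 3.1 Grammars and Known Properties

For $T\subseteq\Sigma$, the map $\mathrm{erase}_T$ deletes all symbols outside $T$. A TSL$_k$ grammar $\langle T,R\rangle$, with $R\subseteq\mathrm{fac}_k(T^*)$, generates
$$\{w\in\Sigma^*\mid \mathrm{fac}_k(\mathrm{erase}_T(w))\cap R=\emptyset\}.$$
A symbol $\sigma$ is *neutral* for $L$ if $xy\in L\iff x\sigma y\in L$ for all $x,y$. The following facts are standard; see [7, 11] and, for substitution closure, [12].

**Lemma 1.** *Let $L$ be TSL$_k$ and let $T$ be its set of non-neutral symbols.*

1. *$L$ has a TSL$_k$ grammar with tier $T$, and the tier of every grammar for $L$ contains $T$.*
2. *If $z\in T^*$, $|z|\ge k-1$, and $xzy,\ x'zy'\in L$, then $xzy'\in L$.*

*Proof.* For (1), symbols outside the tier of a grammar are neutral. Also $w\in L$ iff $\mathrm{erase}_T(w)\in L$, so any grammar for $L$ may be restricted to $T$. For (2), each tier $k$-factor of $xzy'$ lies in $\rtimes\mathrm{erase}_T(xz)$ or in $\mathrm{erase}_T(zy')\ltimes$. $\square$

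This $T$ is the *canonical tier*. From §3.3 on, $\langle T,R\rangle$ denotes a grammar for the target with this tier.

### 3.2 Symbol Counts Determine the Tier

We begin with a characterization that does not mention $k$ and holds even when several tiers interact.

**Theorem 1.** *Let $L$ be a finite intersection of TSL languages, with arbitrary tiers and factor lengths. Then $\sigma$ is neutral for $L$ iff*
$$N_L(v+se_\sigma)=\binom{|v|+s}{s}N_L(v)\tag{1}$$
*for all $s\ge0$ and all vectors $v$ with $v_\sigma=0$.*

*Proof.* ($\rightarrow$) There are $\binom{|v|+s}{s}$ ways to insert $s$ copies of $\sigma$ into a $\sigma$-free string of length $|v|$.

($\leftarrow$) Write $L=A\cap A'$, where $A$ collects the grammars whose tier omits $\sigma$ and $A'$ collects the others. Then $\sigma$ is neutral for $A$. Let $k$ bound all the factor lengths.

Call $\sigma^{i_0}a_1\sigma^{i_1}\cdots a_r\sigma^{i_r}$ *spaced* if no $a_t$ is $\sigma$ and every $i_t\ge k$. On a tier containing $\sigma$, its factors of length at most $k$ are exactly those of $\sigma^k$ and of the strings $\sigma^ka_t\sigma^k$. Hence its membership in $A'$ depends only on the set $\{a_1,\dots,a_r\}$.

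Fix $v$. As $s\to\infty$, the fraction of insertions that yield a spaced string tends to 1. So $N_L(v+se_\sigma)/\binom{|v|+s}{s}$ tends either to $0$ or to $N_A(v)$. By (1) this ratio is constant.

Consider the strings whose vector is $v+se_\sigma$ for some $s$. In the first case $L$ contains none of them. In the second, $L$ contains as many as $A$ does for each $s$, and hence the same ones. In both cases, inserting or deleting $\sigma$ preserves membership. $\square$

*Example 1.* Let $\Sigma=\{a,b,\sigma\}$ and $R=\{ba\}$. Count the excluded strings with one $a$, one $b$, and $0$, $1$ or $2$ copies of $\sigma$. On the tier $\{a,b\}$ there are $1,3,6$. On the tier $\Sigma$ there are $1,2,3$.

*Example 2.* Theorem 1 fails once unions are allowed. Take the strings with exactly one $a$ and one $b$ in which $a$ precedes $b$ iff the string starts with $\sigma$. This is a union of two intersections of TSL$_2$ languages. It has the same counts as $\sigma^*a\sigma^*b\sigma^*$, but $\sigma$ is not neutral for it.

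### 3.3 Finite Tests for Neutrality

A learner needs finite tests. Let $L$ be TSL$_k$ and put $\Gamma=\{a\in\Sigma\mid a\in L\}$. Define the *base* $B$ to be $\Gamma^*$ if $\lambda\in L$, and $\emptyset$ otherwise. We call $L$

- *exact* if $L=B$;
- *deficient* if $B\not\subseteq L$;
- *excessive* if $B\subsetneq L$.

An exact language has tier $\Sigma-\Gamma$ if it is nonempty, and tier $\emptyset$ otherwise.

**Deficient languages.** Let $u$ be a shortest string of $\Gamma^*-L$, with length $r$ and vector $v$.

**Lemma 2.** *We have $u\in T^*$ and $2\le r\le k$.*

*Proof.* Deleting a neutral symbol would shorten $u$, so $u\in T^*$. The definitions give $r\ge2$. If $r>k$, each $k$-factor of $u$ is a $k$-factor of a length-$k$ substring of $u$. These substrings lie in $L\cap T^*$, so $u\in L$, a contradiction. $\square$

Since $\lambda\in L$, neutral symbols belong to $\Gamma$. So only the symbols of $\Gamma$ that do not occur in $u$ can be neutral. We call these the *candidates*. The next lemma generalizes the contrast in Example 1.

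**Lemma 3.** *A candidate $\sigma$ is neutral iff identity (1) holds for all vectors $v'\le v$ and all $s$ with $|v'|+s\le2k$.*

*Proof.* Necessity is as before. Suppose that the identities hold and $\sigma\in T$. Let $D(m)$ count the strings *outside* $L$ with vector $v+(m-r)e_\sigma$. By (1),
$$D(m)=D(r)\binom mr\quad(r\le m\le2k),\qquad D(r)\ge1.$$
The second difference of $D$ at $2k-2,\ 2k-1,\ 2k$ is thus $D(r)\binom{2k-2}{r-2}>0$. We show that $D$ is nevertheless affine on these three values.

If $v'\le v$ and $v'\ne v$, every string with vector $v'$ is in $L$, by the choice of $u$. By (1), so is every string of length at most $2k$ with vector $v'+se_\sigma$.

Now take a string with vector $v+(m-r)e_\sigma$, where $2k-2\le m\le2k$. It lies in $T^*$. Write it as $\sigma^iy\sigma^{i'}$, where $y$ neither begins nor ends with $\sigma$. A $k$-factor that does not cover all of $y$ misses a symbol other than $\sigma$. Removing any boundary symbol from this factor therefore leaves a string of $L\cap T^*$, so the factor is not in $R$.

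Only factors covering $y$ can thus exclude the string, and there are none if $|y|>k$. Otherwise put $g=k-|y|$. Membership depends only on $y$ and the *type* $(\min(i,g),\min(i',g))$. Since $|y|\ge2$, we have $i+i'=m-|y|\ge2g$. For fixed $y$ and $m$, the types $(t,g)$ and $(g,t)$ with $t<g$ therefore occur once each, and the remaining $m-|y|+1-2g$ strings have type $(g,g)$. Each $y$ contributes an affine function of $m$ to $D(m)$, a contradiction. $\square$

The next test does without multiplicities. Write $u=az$ with $a\in\Sigma$, and let $p=a\sigma^{k+1-r}z$, which has length $k+1$.

**Lemma 4.** *Let $j=\lfloor k/2\rfloor+1$ and let $\sigma$ be a candidate.*

1. *If $\sigma$ is neutral, both length-$k$ substrings of $p$ are in $L$, and no string of $L$ has the $j$-bag of $p$.*
2. *If $\sigma\in T$ and both length-$k$ substrings of $p$ are in $L$, then $p\in L$.*

*Proof.* For (2), $p\in T^*$, and each of its $k$-factors is a $k$-factor of one of the two substrings.

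For (1), erasing $\sigma$ from either substring leaves a proper substring of $u$, which is in $L$. Let $p'$ have the $j$-bag of $p$. It suffices to show that erasing $\sigma$ from $p'$ gives $u$. By Remark 1, this can fail only if $|p|=2j$ and $p'$ arises by exchanging two distinct symbols, neither of them $\sigma$, at positions $j$ and $j+1$.

In that case the run of $\sigma$s, which starts at position 2, ends at a position $t<j$. In both strings, the only $j$-factor that begins with $\sigma$ followed by a different symbol starts at $t$. This factor covers position $j$. So $p$ and $p'$ agree there, a contradiction. $\square$

**Excessive languages.** Put $E=L-B$. Let $w$ be a shortest string of $E$, of length $\ell$. Let $\delta=1$ if $\lambda\in L$ and $\delta=0$ otherwise, so that $\ell\ge1+\delta$. A symbol neutral for $L$ is neutral for $B$, and hence for $E$.

When testing $\sigma$, the *weight* of a string is its number of symbols other than $\sigma$. Let $m_\sigma$ be the least weight in $E$. Here we call $\sigma$ a *candidate* if $m_\sigma=\ell$ and, when $\delta=1$, both $\sigma$ and $\sigma^k$ are in $L$. Every neutral symbol is a candidate, and no candidate occurs in $w$. A string of $E$ of weight $\ell$ is *light*.

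The language $E$ has a partial deterministic automaton with at most $Q=4n^{k-1}$ states. A state $(z,f)$ stores the last $k-1$ tier symbols $z$, or all of them if there are fewer. Its flag $f$ is 1 iff the prefix read so far is outside $B$. By cutting out cycles, $\ell<Q$, and each $m_\sigma$ is attained by a string shorter than $Q$.

**Lemma 5.** *A candidate $\sigma$ is neutral iff there are nonempty $\sigma$-free strings $x,y$ such that*

- *for $\delta=0$, both $x\sigma^k$ and $\sigma^ky$ are light;*
- *for $\delta=1$, the string $x\sigma^ky$ is light.*

*Proof.* If $\sigma$ is neutral, insert $\sigma^k$ into $w$. Conversely, suppose $\sigma\in T$ and such strings exist.

If $\delta=0$, Lemma 1(2) gives $\sigma^k\in L=E$, which has weight $0<\ell$. If $\delta=1$, apply Lemma 1(2) with $\sigma^k\in L$ to get $x\sigma^k,\ \sigma^ky\in L$. One of these contains a symbol outside $\Gamma$, so it lies in $E$, and its weight is below $\ell$. Both cases contradict $m_\sigma=\ell$. $\square$

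These shapes are visible in a 2-bag. There are $k$ occurrences of $\sigma$ and $k-1$ of $\sigma\sigma$, and the factors $\rtimes\sigma$ and $\sigma\ltimes$ show whether the run is initial or final. With window 1 we must count strings instead.

**Lemma 6.** *Let $M=27$ if $k=2$ and $M=2^Q$ otherwise, and let $s=2M$. A candidate $\sigma$ is neutral iff more than $M(s+1)^\delta$ light strings share a vector whose $\sigma$-coordinate is $s$.*

*Proof.* If $\sigma$ is neutral, insertions into $w$ give $\binom{\ell+s}{s}$ such strings. Since $\ell\ge1+\delta$, this exceeds $M(s+1)^\delta$.

Suppose $\sigma\in T$. Light strings contain no neutral symbol, since deleting one would lower the weight. In the automaton, give $\sigma$-transitions cost 0 and all others cost 1. Let $d(\alpha)$ be the least cost of reaching state $\alpha$. Call a transition $\alpha\to\beta$ *tight* if its cost is $d(\beta)-d(\alpha)$. A light string uses only tight transitions, since otherwise one of its prefixes could be replaced by a cheaper one.

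A tight cycle has cost 0, so it reads only $\sigma$. It is therefore a loop at a state $(\sigma^{k-1},f)$, and at most $1+\delta$ such states are reachable. Without these loops, the tight transitions form an acyclic graph. A path in that graph is determined by its set of states, and each label is the last symbol stored in the state entered. Given the path, the remaining $\sigma$s can be distributed over the loops in at most $(s+1)^\delta$ ways. This gives the bound $2^Q(s+1)^\delta$.

For $k=2$, we show that a fixed vector allows at most 27 sets of states. The states visited after the initial one are pairs $(a,f)$, with at least one pair for each symbol $a$ that occurs. The flag is forced to be 1 if $\delta=0$ or $a\notin\Gamma$.

So let $\delta=1$, and let $xay$ be light with $a\in\Gamma-\{\sigma\}$. Since $a\in L\cap T$, Lemma 1(2) gives $xa,\ ay\in L$. One of them lies in $E$, so $y$ or $x$ has weight 0. Thus $a$ is the first or last symbol other than $\sigma$. At most three symbols of $\Gamma$ therefore occur, including $\sigma$, and each has three possible nonempty sets of flags. $\square$

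## 4 The Tier Inference Algorithm

The algorithm has three versions: the count view with window 1, the count view with window 2, and the set view with window $\lfloor k/2\rfloor+1$. It evaluates the definitions and tests of §3.3 with $I$ in place of $L$.

> **Algorithm 1.**
> **Data:** a view of a finite sample $I$. **Result:** a tier.
>
> 1. Compute $\Gamma$ and $B$.
> 2. If some string of $B$ of length at most $k$ is missing from $I$:
>    - In a count view, take the lexicographically first vector $v$ of a shortest missing string. Mark each candidate that passes the test of Lemma 3.
>    - In the set view, take the lexicographically first shortest missing string $u$. Mark each candidate for which the conclusion of Lemma 4(1) holds.
> 3. Otherwise, if $I\not\subseteq B$, compute $\ell$ and each $m_\sigma$ from $I-B$. Mark each candidate that passes the test of Lemma 5, or that of Lemma 6 if the window is 1.
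> 4. Otherwise, mark the symbols of $\Gamma$ if $\lambda\in I$, and all symbols if not.
> 5. Return the unmarked symbols.

Each step uses only the given view. A count view detects missing strings by comparing $N_I(v)$ with a multinomial coefficient. The set view shows all strings of length at most $k$, by Remark 1. Lengths, weights and membership in $B$ can be read from vectors.

**Definition 3 (Representative sample).** A *representative sample* of $L$ consists of the following strings.

1. All strings of $L$ of length at most $k$.
2. If $L$ is deficient, all strings of $L$ of length at most $2k$ that use only the symbols of the chosen $u$ (or $v$) and at most one further symbol of $\Sigma$.
3. If $L$ is excessive:
   - the string $w$;
   - for each $\sigma$, a string of $E$ of weight $m_\sigma$ and length less than $Q$;
   - for each neutral $\sigma$, just enough insertions of $\sigma$ into $w$ to pass the test in step 3.

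## 5 Identification of the Tier

**Lemma 7.** *A representative sample is a characteristic sample for Algorithm 1.*

*Proof.* Let $I\subseteq L$ contain one. By item 1 and Lemma 2, the algorithm computes $\Gamma$ and $B$ correctly and enters step 2 iff $L$ is deficient.

In that case it chooses the intended $u$ or $v$. By item 2, all counts in Lemma 3 are the same for $I$ as for $L$. In the set view, a neutral symbol is marked by Lemma 4(1). A candidate in $T$ is not: either one of the two substrings of $p$ is absent, or $p\in I$ by Lemma 4(2) and item 2.

If $L$ is excessive, item 3 ensures that step 3 is entered with the true values of $\ell$ and $m_\sigma$. The tests of Lemmas 5 and 6 only assert that certain strings exist. No symbol of $T$ passes on a subset of $L$, and item 3 makes each neutral symbol pass.

If $L$ is exact, step 4 is entered and gives its tier. $\square$

**Theorem 2.** *For fixed $k\ge2$, Algorithm 1 identifies TSL$_k$ tiers in polynomial time, with sample size*

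1. *$O(n^k)$ from the count view with window 2;*
2. *$O(n^k)$ from the set view with window $\lfloor k/2\rfloor+1$;*
3. *$O(n^2)$ for $k=2$, and $2^{O(n^{k-1})}$ for $k\ge3$, from the count view with window 1.*

*Proof.* Correctness is Lemma 7. The algorithm examines $O(n^k)$ short strings or vectors, and then performs a polynomial-time test for each symbol. The thresholds of Lemma 6 have $O(Q)$ bits.

Item 1 of Definition 3 has size $O(n^k)$, and item 2 has size $O(n)$. With Lemma 5, item 3 has $O(n)$ strings of length $O(Q)$, so its size is $O(n^k)$. With Lemma 6, it has $O(nM^2)$ strings of length $O(Q+M)$. $\square$

For grammars that do not mention word boundaries, window 1 is efficient for every $k$. For these grammars, token frequencies can also replace exact counts.

**Corollary 1.** *Suppose no member of $R$ contains $\rtimes$ or $\ltimes$.*

1. *The window-1 learner has a characteristic sample for $L$ of size $O(n^k)$.*
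2. *Let strings be drawn independently from a distribution on $L$ of the form $P(a_1\cdots a_m)=\theta_{a_1}\cdots\theta_{a_m}/Z$, with unknown positive weights $\theta_a$. Suppose that $\lambda$ and every one-symbol string have probability at least $\pi$. Then the vectors of $O(\pi^{-2k}\log\frac1{\pi\eta})$ draws suffice to compute the tier with probability at least $1-\eta$.*

*Proof.* Here $B=\Sigma^*$, so $L$ is not excessive. Its representative sample therefore has size $O(n^k)$ and no string longer than $2k$. This proves (1), and reduces (2) to finding $N_L(v)$ for $|v|\le2k$.

Let $P(v)$ be the probability of drawing a string with vector $v$. Since $Z=1/P(\lambda)$ and $\theta_a=P(a)/P(\lambda)$,
$$N_L(v)=P(v)\,P(\lambda)^{|v|-1}\prod_aP(a)^{-v_a}.$$
Each nonzero $P(v)$ with $|v|\le2k$ is thus at least $\pi^{2k}$, so there are at most $\pi^{-2k}$ of them. By Chernoff and union bounds, the stated number of draws estimates them all within any fixed relative error. Since $N_L(v)$ is an integer at most $(2k)!$, rounding recovers it once that error is small enough in terms of $k$. $\square$

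## 6 Lower Bounds

We use the usual argument behind tell-tales and non-clashing samples [1, 2, 9]. If two languages have different tiers, their characteristic samples cannot be extended, each within its own language, to samples with the same view.

**Lemma 8.** *Every learner that identifies TSL$_k$ tiers, even from the whole sample, has sample size at least $n^k$.*

*Proof.* Suppose a characteristic sample $C$ for $\Sigma^*$ lacks some substring $u\in\Sigma^k$. Then $C$ lies in the TSL$_k$ language $L_u$ of strings avoiding $u$. Adding a characteristic sample for $L_u$ gives a sample on which the learner must return the tiers of both languages. But only $\Sigma^*$ has an empty tier. So $C$ contains all $n^k$ substrings. $\square$

**Theorem 3.** *If $j\le k/2$, no learner identifies TSL$_k$ tiers from the set view with window $j$.*

*Proof.* Take symbols $a<b$. Following [8], let $u=a^{j-1}ba^j$ and $u'=a^jba^{j-1}$. Replacing an occurrence of $u$ by $u'$ preserves the $j$-bag. Indeed, for $i\le j$, the length-$i$ windows that meet the two exchanged positions are the same before and after: they are $a^i$ and the $i$ strings over $\{a,b\}$ with exactly one $b$.

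The replacement makes a string lexicographically smaller. So the least string with any given bag avoids $u$. The language $L_u$ of strings avoiding $u$ is TSL$_k$, since $|u|\le k$, and it has the same set of bags as $\Sigma^*$. Any samples of the two languages thus extend to samples with the same set view. Their tiers differ. $\square$

The last construction hides the tier behind a large family of anagrams.

**Theorem 4.** *Let $k\ge3$ and $q=\lfloor(n-1)/(2k-2)\rfloor\ge1$. There is a TSL$_k$ language $L_0$ such that, for every learner identifying TSL$_k$ tiers from the count view with window 1, each characteristic sample for $L_0$ has more than $2^{q^{k-1}}$ strings.*

*Proof.* Put $h=k-1\ge2$. We use a symbol $\sigma$ and $2hq$ further symbols $[i,d]^{\pm}$, with *index* $0\le i<h$ and *digit* $0\le d<q$. For $0\le t<q^h$, let $t_0,\dots,t_{h-1}$ be the base-$q$ digits of $t$, least significant first. For a sign $\varepsilon$, define the block
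$$b_t^\varepsilon=[0,t_0]^{\varepsilon}[1,t_1]^+\cdots[h-1,t_{h-1}]^+\ \ [0,t_0]^{-\varepsilon}[1,t_1]^-\cdots[h-1,t_{h-1}]^-.$$
Let $K$ consist of the concatenations of one block for each $t$, in increasing order of $t$, with arbitrary signs. The two blocks for $t$ are anagrams. So the $2^{q^h}$ strings of $K$ share one vector $v$.

*A length-$h$ substring of a string of $K$ determines its own position.* It contains exactly one symbol of index 1. The sign and location of that symbol give the offset of the substring within a block. If the substring lies inside block $t$, it shows every digit of $t$. Otherwise it shows $t_i,\dots,t_{h-1}$ and the lowest $i$ digits of $t+1$, for some $i$. The latter determine $t\bmod q^i$, so $t$ is again determined.

*If $\mathrm{fac}_k(x)\subseteq\mathrm{fac}_k(K)$, then $x\in K$.* No member of $\mathrm{fac}_k(K)$ contains both boundaries, so $|x|\ge h$. The first length-$h$ substring of $x$ has the first position, the last has the last position, and consecutive ones have consecutive positions. Hence $x$ has the right length, and each length-$k$ window of $x$ agrees with some string of $K$ at the same place. The only symbols that vary within $K$ are the two of index 0 in each block. They are $h$ apart, so they share a window and have opposite signs. Thus $x\in K$.

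Now define
$$L_0=\{x\mid \mathrm{erase}_{\Sigma-\{\sigma\}}(x)\in K\},\qquad L_1=K\sigma^*.$$
By the previous paragraph $L_0$ is TSL$_k$, and $\sigma$ is neutral for it.

The language $L_1$ is also TSL$_k$. Suppose $\mathrm{fac}_k(x)\subseteq\mathrm{fac}_k(L_1)$. Then $x$ begins with $h$ symbols other than $\sigma$, and $\sigma$ is never followed by a different symbol of $\Sigma$. So $x=y\sigma^s$ with $y$ free of $\sigma$. The last $h$ symbols of $y$ are followed by $\sigma$ or $\ltimes$, so they end a string of $K$. Hence $\mathrm{fac}_k(y)\subseteq\mathrm{fac}_k(K)$, and $x\in L_1$. The symbol $\sigma$ is on the tier of $L_1$, because it cannot be inserted initially.

Both languages use exactly the vectors $v+se_\sigma$, and
$$N_{L_0}(v+se_\sigma)\ \ge\ |K|\ =\ N_{L_1}(v+se_\sigma).$$
Let $C_0,C_1$ be characteristic samples for them, and suppose $|C_0|\le|K|$. For each $s$, the larger of $N_{C_0}(v+se_\sigma)$ and $N_{C_1}(v+se_\sigma)$ is at most $|K|$. Each sample can be extended within its language to have exactly that many strings of this vector. The extended samples are finite and have the same count view, a contradiction. $\square$

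Theorems 2–4 and Lemma 8 establish the table in §1.

## 7 Discussion and Conclusion

The window $k+1$ of the $k$TSLIA is optimal for a learner that only pools the factors it has seen. With $R=\{a^k\}$, the tiers $\{a\}$ and $\Sigma$ give different languages with the same factors of length at most $k$. We have shown that counting factors within each string lowers the window needed for the tier to exactly $\lfloor k/2\rfloor+1$. Counting the strings as well lowers it to 2, with optimal worst-case sample size. Window 1 still suffices, at an exponential price exactly when $k\ge3$.

The forbidden factors behave differently. The set view with window $k$ gives the tier by Theorem 2. It then gives a correct grammar $\langle T,\ \mathrm{fac}_k(T^*)-\mathrm{fac}_k(I)\rangle$ once $I$ exhibits every $k$-factor of $L\cap T^*$, as in [7]. For $n\ge3$, window $k-1$ fails even in the count view. With $y=c^{k-2}$, the strings $yayby$ and $ybyay$ have the same $(k-1)$-bag. Neither repeats a substring of length $k-1$, so each forms a TSL$_k$ language by itself, by the position argument in Theorem 4.

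Our count-based learners need certain anagram classes to be represented completely, which a natural lexicon may not provide. Corollary 1 replaces this requirement by a distributional one for grammars without boundary restrictions. It remains open how well the linear growth in Lemma 3 can be told from faster growth under weaker assumptions about the data.
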